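\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Asymptotic Insensitivity of Many-Server Queues with Waiting\\ Below the Square-Root Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the first-come-first-served queue with $N$ servers and service times that have a density and a finite mean. The arrival rate is $O(N)$ and nonincreasing in the number of customers. The abandonment rate is nondecreasing, with increments $O(N)$. Suppose that, under exponential service, the number of customers concentrates in a window of width $o(\sqrt N)$ at or above $N$. We prove that the exponential model then gives the correct steady-state distribution as $N\to\infty$. This extends Erlang-C-based formulas for understaffed systems to general service times. For the same service times and a concave revenue function with nonzero curvature, we also find the exact cube-root profit loss of the best staffing and steady-state pricing policy. The optimal delay probability tends to $c/(c+\eta)$, where $c$ and $\eta$ are the staffing and waiting costs.
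\end{abstract}

\section{Introduction}\label{sec:intro}

Staffing decisions are usually based on birth--death models. The standard example is the Erlang-C formula for the delay probability of the $M/M/N$ queue with offered load $\rho$,
\[
C(N,\rho)=\frac{\rho^N}{N!}\left(\Big(1-\frac{\rho}{N}\Big)\sum_{i=0}^{N-1}\frac{\rho^i}{i!}+\frac{\rho^N}{N!}\right)^{-1}.
\]
Halfin and Whitt~\cite{HW} found its limit under the square-root rule $N=\rho+\beta\sqrt\rho$. Gopalakrishnan and Zhong~\cite{GZ} found its limit under general rules $N=\rho+f(\rho)$. They give two reasons to go beyond the square-root rule. Systems that lose customers may be understaffed, and other orders of $f$ can be optimal, as in the work of Kim and Randhawa~\cite{KR} on dynamic pricing.

These formulas assume exponential service. Without a waiting room the assumption is harmless. The steady state is then \emph{insensitive}: it depends on the service time only through its mean, even if the arrival rate depends on the state~\cite{Bru,Zac}. Insensitivity fails once customers can wait in line. The delay probability recovers it in light traffic~\cite{BS}, but under square-root staffing the limit depends on the service-time distribution~\cite{Reed,GG,AR}. Birth--death models with state-dependent rates are nevertheless used as approximations for general service times, with numerical support~\cite{W05}.

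The same obstacle limits the theory of dynamic pricing. For a single exponential server, the optimal loss has the order of the cube root of the market size~\cite{KR,QV}. For many servers with waiting, the guarantees in~\cite{BE} assume exponential service. The results of~\cite{BMZ,ES} allow general service times, but they concern loss systems and rely on exact insensitivity.

In this paper, we prove that insensitivity returns in heavy traffic when feedback keeps the fluctuations of the number of customers below the square-root scale (Theorem~\ref{thm:main}). The delay probability may have any limit. The service time must have a density and a finite mean, and its variance may be infinite. For such service times we obtain results in both settings that motivate~\cite{GZ}:
\begin{enumerate}
\item[(i)] \emph{Understaffing.} Let $\rho-N\in\omega(\sqrt N)$ be positive, with $\rho\in O(N)$. The Markovian formulas for the delay probability are asymptotically exact for every finite waiting room, and also for exponential patience whose rate grows without bound but is $O(N)$ (Proposition~\ref{prop:under}).
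\item[(ii)] \emph{Staffing below the square root.} For a concave revenue function with nonzero curvature, we solve the joint staffing and pricing problem to second order, over all steady-state policies, including those that track elapsed service times. The optimal safety staffing has cube-root order, with an explicit constant (Theorem~\ref{thm:price}).
\end{enumerate}

The intuition is classical: over a short interval, departures from many servers look like a Poisson process (see~\cite{W84} for overloaded loss systems). That alone is not enough. If the window has width $w$, the departure rate must be known to relative accuracy $o(1/w)$, and the feedback itself perturbs this rate one service time later. Our main step, Lemma~\ref{lem:key}, inverts this dependence with Wiener's lemma. We combine it with several known tools: the decomposition of service noise in~\cite{KP,Reed}, a throughput comparison of the kind in~\cite{DTW}, and Stein's method for birth--death processes~\cite{BX}.

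\medskip
\noindent\textbf{Notation.} The symbols $o$, $O$, $\omega$ and $\Theta$ have their usual meanings, and $\|\cdot\|_q$ is the $L^q$ norm. For a process $Y$, we write $Y(s,t]=Y(t)-Y(s)$. The oscillation of $Y$ on an interval $J$ is $\osc_JY=\sup_JY-\inf_JY$, and $\osc_t=\osc_{[0,t]}$. For a finite signed measure $\kappa$, the convolution $\kappa*Y$ is defined through its increments,
\[
(\kappa*Y)(s,t]=\int Y(s-r,t-r]\,\kappa(dr).
\]
We identify integrable functions with measures. If $Y$ has stationary increments, Minkowski's inequality gives $\|\osc_t(\kappa*Y)\|_q\le\|\kappa\|_1\|\osc_tY\|_q$, and likewise for a single increment.

\section{Main Result}\label{sec:main}

Consider a sequence of non-idling first-come-first-served queues indexed by the number of servers $N$. We suppress the index. Service times are i.i.d.\ with a fixed distribution $G$. Unless stated otherwise, $G$ has a density $g$ and, by choice of time unit, mean~$1$. Let $\bar G=1-G$. Let $X(t)$ be the number of customers, $I=(N-X)^+$ the number of idle servers, and $Q=(X-N)^+$ the number waiting.

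The system is driven by two unit Poisson processes on $\R\times\R_+$, independent of each other and of the service times. A point $(t,z)$ of the first is an arrival if $z\le\lambda_t$. A point $(t,z)$ of the second removes a waiting customer if $z\le\alpha(X(t-))$. In this section $\lambda_t=\lambda(X(t-))$. The functions $\lambda$ and $\alpha$ may depend on $N$, subject to the following conditions for a fixed $a_0$:
\begin{equation}\label{eq:rates}
\begin{gathered}
\lambda\ge0\text{ is nonincreasing},\qquad 0<\lambda(0)\le a_0N,\\
\alpha(j)=0\text{ for }j\le N,\qquad 0\le\alpha(j+1)-\alpha(j)\le a_0N.
\end{gathered}
\end{equation}
This allows finite waiting rooms, balking, congestion pricing and exponential patience. A \emph{steady state} is a jointly stationary version of the system. One exists, by regeneration at the empty state, if the waiting room is finite or patience is exponential.

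Under exponential service, $X$ is a birth--death process with death rates $d(j)=\min(j,N)+\alpha(j)$. We assume that it has a stationary distribution
\begin{equation}\label{eq:pi}
\pi(j)\ \propto\ \prod_{i=1}^{j}\frac{\lambda(i-1)}{d(i)} .
\end{equation}
Let $\sigma$ be the standard deviation of $\pi$, and let $m$ be a mode of $\pi$.

\begin{theorem}\label{thm:main}
Let $G$ have a density and mean $1$, and let \eqref{eq:rates} hold. Suppose that
\begin{equation}\label{eq:hyp}
\sigma\in o(\sqrt N)\qquad\text{and}\qquad (N-m)^+\in O(1+\sigma).
\end{equation}
Then every sequence of steady states satisfies
\[
\lim_{N\to\infty}\ \sup_{j\ge0}\ \Big|\P(X\le j)-\sum_{i\le j}\pi(i)\Big|=0 .
\]
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. Both conditions in \eqref{eq:hyp} concern only the explicit distribution \eqref{eq:pi}. The second holds whenever the Markovian delay probability $\pi[N,\infty)$ stays away from $0$; see Lemma~\ref{lem:bd}(a).

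\begin{remark}\label{rem:sharp}\upshape
The scale $o(\sqrt N)$ cannot be replaced by $O(\sqrt N)$. Under square-root staffing, the tail exponent of the scaled $M/G/N$ queue length depends on the variance of $G$, already for Erlang service times~\cite{GG}.

The assumption of a density cannot simply be dropped either. Take arrival rate $10N$, one waiting place and no abandonment. Then \eqref{eq:hyp} holds and $\pi[0,N-1]\to0.01$. Now let all service times equal $1$. The times at which services begin satisfy $t_i=\max(t_{i-1}+E_i,\,t_{i-N}+1)$, with $E_i$ i.i.d.\ exponential of rate $10N$. Thus $b_i=\E e^{5Nt_i}$ satisfies $b_i\le2b_{i-1}+e^{5N}b_{i-N}$. Since $2e^{-5}+e^{-0.02}<1$, we get $b_i=O(e^{(5+0.02/N)i})$ as $i\to\infty$. The throughput is therefore at least $N-0.004$, and $\P(X<N)\le\E I\le0.004$.
\end{remark}

\section{Implications of Theorem~\ref{thm:main}}\label{sec:impl}

We begin with understaffed systems. There $C(N,\rho)$ exceeds $1$ and is not a probability, but it still enters the Markovian performance formulas~\cite{GZ}. These formulas carry over to general service times.

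\begin{proposition}[Understaffed systems]\label{prop:under}
Let $G$ have a density and mean $1$. Let customers arrive at rate $\rho$, where $\rho\in O(N)$ and $0<\rho-N\in\omega(\sqrt N)$.
\begin{enumerate}
\item[(a)] In the $M/G/N/(N+k)$ queue, uniformly in the number $k\ge0$ of waiting places,
\[
\P(X\ge N)=\frac{(\rho/N)^{k+1}-1}{(\rho/N)^{k+1}-C(N,\rho)^{-1}}+o(1)=1-\Big(\frac N\rho\Big)^{k+1}+o(1).
\]
\item[(b)] In the $M/G/N{+}M$ queue with patience rate $\theta\to\infty$, $\theta\in O(N)$, the probability $\P(X\ge N)$ differs by $o(1)$ from the Erlang-A delay probability.
\end{enumerate}
\end{proposition}

We next consider pricing. Potential customers arrive at rate $n$, and nobody abandons. A firm chooses $N$ and, through its price, an arrival rate $\lambda_t\in[0,n]$. It earns revenue at rate $n\,r(\lambda_t/n)$. Per unit time, it pays $c>0$ for each server and $\eta>0$ for each waiting customer. We assume that
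\begin{equation}\label{eq:rev}
\begin{gathered}
r\text{ is continuous and concave on }[0,1],\\
r'(x^*)=c\ \text{ and }\ r''(x^*)<0\ \text{ for some }x^*\in(0,1).
\end{gathered}
\end{equation}

A \emph{policy} is a steady state in which $\lambda_t$ is any predictable function of the history. The history includes elapsed service times and independent randomization, but not remaining service times. The \emph{loss} of a staffing level and a policy is the gap to the fluid profit,
\[
\mathcal L=n\big(r(x^*)-cx^*\big)-\big(n\,\E r(\lambda_0/n)-cN-\eta\,\E Q\big).
\]
Define
\begin{equation}\label{eq:w}
\rho=nx^*,\qquad w=\Big(\tfrac12x^*|r''(x^*)|\,\rho\Big)^{1/3},\qquad V(y)=cy^++\eta y^- .
\end{equation}
Let $e_*$ be the lowest eigenvalue of $-4\,d^2/dy^2+V$ on $\R$. Let $\psi>0$ be its eigenfunction, with $\int\psi^2=1$. In terms of the Airy function, $e_*$ is the smallest positive root $z$ of
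\begin{equation}\label{eq:airy}
c^{1/3}\,\frac{\Ai'}{\Ai}\Big(\frac{-z}{(4c^2)^{1/3}}\Big)+\eta^{1/3}\,\frac{\Ai'}{\Ai}\Big(\frac{-z}{(4\eta^2)^{1/3}}\Big)=0 .
\end{equation}

\begin{theorem}[Optimal staffing and pricing]\label{thm:price}
Let $G$ have a density and mean $1$, let \eqref{eq:rev} hold, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] The infimum of $\mathcal L$ over all staffing levels and policies is $(e_*+o(1))w$. For each $\varepsilon>0$, a loss of at most $(e_*+\varepsilon)w$ is attained for large $n$ by $N=\lceil\rho\rceil$ and a rule $\lambda_t=\lambda(X(t-))$ that does not depend on $G$.
\item[(b)] Along every sequence with $\mathcal L=(e_*+o(1))w$, the law of $(N-X)/w$ converges to the law with density $\psi^2$. Moreover, with $\bar\lambda=\E\lambda_0$ the carried load,
\[
N=\bar\lambda+\Big(\int_0^\infty y\,\psi(y)^2dy+o(1)\Big)w
\qquad\text{and}\qquad
\P(X\ge N)\to\frac{c}{c+\eta}.
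\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:proofs}.

Since $N-\bar\lambda\in o(\sqrt N)$, Theorem~1 of~\cite{GZ} gives $C(N,\bar\lambda)\to1$. An $M/M/N$ queue with the same load and a fixed price would thus delay almost every customer. Optimal pricing brings the delay probability down to a newsvendor ratio. To the order considered, the firm needs to know only the mean service time, and it gains nothing from tracking elapsed service times.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $A$, $K$ and $D$ count arrivals, service starts and service completions. Let $t_i$ be the start times and $S_i$ the corresponding service times. The number of busy servers is $B=N-I$. Its increments are those of $K-D$, and by Little's law $K$ has rate $\bar\lambda=N-\E I$.

Each $S_i$ is independent of the history up to $t_i$ and of the earlier service times, jointly. With respect to the history, $D$ has the continuous compensator $\Lambda$ given by
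\[
\Lambda(s,t]=\sum_i\int_s^t\frac{g(u-t_i)}{\bar G(u-t_i)}\,\mathbf 1\{t_i<u\le t_i+S_i\}\,du .
\]
Define
\[
M_A=A-\int\lambda_s\,ds,\qquad M_D=D-\Lambda,\qquad M=D-g*K,\qquad Z(t)=B(t)-\sum_{t_i\le t}\bar G(t-t_i).
\]
The processes $M_A$ and $M_D$ are martingales with no common jumps. Cumulative processes are normalized to vanish at time $0$. We write $D^\circ(t)=D(t)-Nt$ and $\Lambda^\circ(t)=\Lambda(t)-Nt$.

We use four lemmas, which are proved at the end of this section. The first three hold in any steady state with a predictable arrival rate $\lambda_t\le a_0N$. Implied constants may depend on $G$, $a_0$, $q$ and the constants in the hypotheses, but not on $N$ or $t$.

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item[(a)] For $q\ge1$ and $t\ge1/N$, we have $\|K(t)\|_q+\|D(t)\|_q=O(Nt)$, $\|Z(0)\|_q=O(\sqrt N)$, and $\|\osc_tY\|_q=O(\sqrt{Nt})$ for $Y\in\{M,M_A,M_D\}$.
\item[(b)] For $t>0$, we have $\|(\Lambda-g*K)(0,t]\|_2^2\le Nt\,\delta(t)$, where $\delta$ depends only on $G$ and $\delta(t)\to0$ as $t\to0$.
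\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:key}
For each $\varepsilon>0$ there is $\kappa\in L^1(\R)$, depending only on $G$ and $\varepsilon$, with $\|\kappa\|_1\le\varepsilon$ and
\begin{equation}\label{eq:key}
D^\circ(s,t]=M(s,t]+\big(\kappa*(M-I)\big)(s,t]+\int_s^tv(u)\,du .
\end{equation}
Here $v$ is stationary, and $\|v(0)\|_q=O_\varepsilon(\sqrt N+\|I\|_q)$ for every $q\ge1$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $1\le w\in o(\sqrt N)$ and $h=w^2/N$. Suppose that, for some $0\le n_0\in O(w)$,
\[
\E I=O(w)\qquad\text{and}\qquad\E\big[(N-\lambda_0)^+;\,I(0)>n_0\big]=O(N/w).
\]
Then $\E\sup_{0\le t\le h}|\Lambda^\circ(t)|=o(w)$.
\end{lemma}

\begin{lemma}\label{lem:bd}
Assume \eqref{eq:rates}. Let $w=1/\pi(m)$, $m'=\min(m,N)$ and $F(j)=\pi[0,j]$. Then:
\begin{enumerate}
\item[(a)] $w\in\Theta(1+\sigma)$ and $\pi[N,\infty)\le e^{-(N-m')/w}$;
\item[(b)] $\lambda(j)\ge m'$ for $j<m$;
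\item[(c)] $m'\min\{F(j),1-F(j)\}\le w\,\lambda(j)\pi(j)$ for all $j$;
\item[(d)] every steady state with service distribution $G$ satisfies $\E I\le N-m'+w$.
\end{enumerate}
\end{lemma}

We now prove Theorem~\ref{thm:main}. Take $w=1/\pi(m)$, $h=w^2/N$ and $n_0=N-m'$. By \eqref{eq:hyp} and Lemma~\ref{lem:bd}(a), $w\in o(\sqrt N)$ and $n_0\in O(w)$. Parts (b) and (d) of that lemma verify the hypotheses of Lemma~\ref{lem:local}, so
\begin{equation}\label{eq:clock}
\E\sup_{0\le t\le h}|\Lambda(t)-Nt|=o(w).
\end{equation}

\medskip\noindent\textbf{Step 1: a coupling.}
We use Meyer's time-change theorem~\cite{BN}. It states that counting processes with no common jumps and continuous, unbounded compensators become independent unit Poisson processes when each is run on its own compensator clock. Apply it, conditionally on the history at time $0$, to $D$ and to the driving processes restricted to disjoint bounded ranges of $z$. We get $D(t)=\Pi(\Lambda(t))$ for $t\ge0$, where $\Pi$ is a unit Poisson process. Moreover, $\Pi$, $X(0)$ and the driving processes after time $0$ are independent.

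Let $\tilde X$ start at $X(0)$ and use the same driving processes for arrivals and abandonments. At each jump of $\Pi(Nt)$, let it have a service completion with probability $\min(\tilde X,N)/N$. Then $\tilde X$ is the birth--death process with stationary distribution $\pi$. Let $\tilde D$ count its completions, and let $\Xi$ be the number of unused jumps in $[0,h]$. Put
\[
\Gamma=\sup_{0\le t\le h}|D(t)-\tilde D(t)|,\qquad \Gamma_0=\sup_{0\le t\le h}|\Pi(\Lambda(t))-\Pi(Nt)|,
\]
so that $\Gamma\le\Gamma_0+\Xi$.

Write $X-\tilde X=U-(D-\tilde D)$, where $U$ is the difference between the two systems in arrivals net of abandonments. The process $U$ is integer valued and has unit jumps. By monotonicity of $\lambda$ and $\alpha$, it can increase only when $X<\tilde X$, that is, when $U<D-\tilde D$. It can decrease only when $U>D-\tilde D$. Hence $|U|\le\Gamma$ and $|X-\tilde X|\le2\Gamma$ on $[0,h]$. It follows that
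\[
\E\Xi=\int_0^h\E(N-\tilde X(t))^+dt\le h\,(\E I+2\E\Gamma_0+2\E\Xi).
\]
Since $h\to0$, this gives $\E\Xi=O(h)(w+\E\Gamma_0)$.

We claim that
\begin{equation}\label{eq:close}
\sup_{0\le t\le h}\E|X(t)-\tilde X(t)|=o(w).
\end{equation}
By passing to subsequences, it suffices to treat two cases.
\begin{itemize}
\item \textbf{When $w\to\infty$:} Let $\Pi^\circ(s)=\Pi(s)-s$. By \eqref{eq:clock} and Donsker's theorem,
\[
w^{-1}\sup_{0\le t\le h}|\Pi^\circ(\Lambda(t))-\Pi^\circ(Nt)|\to0
\]
in probability. This variable is bounded in $L^2$, by Lemma~\ref{lem:noise}(a) and Doob's inequality. Using \eqref{eq:clock} again, we get $\E\Gamma_0=o(w)$, and \eqref{eq:close} follows.

\item \textbf{When $w$ is bounded:} Here $\Gamma$ and $\Gamma_0$ are at most $D(h)+\Pi(Nh)$, which is bounded in $L^2$. In particular $\P(\Xi>0)\to0$. Let $L$ be the number of points of the first driving process in $[0,h]\times[0,a_0N]$. Only these points can affect $X$ or $\tilde X$, together with the points of the second process with $z\le\alpha(X(0))+a_0NL$. Flow balance gives $\E\alpha(X(0))\le a_0N$. So the expected number of relevant points is bounded, and they are independent of $\Pi$.

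Fix $t\le h$. By \eqref{eq:clock}, with probability $1-o(1)$ we have $\Pi(\Lambda(s))=\Pi(Ns)$ both at $s=t$ and at the time $s$ of every relevant point. If also $\Xi=0$, induction over these times gives $X(t)=\tilde X(t)$. The estimate is uniform in $t$, so the $L^2$ bound on $\Gamma$ yields \eqref{eq:close}.
\end{itemize}

\noindent\textbf{Step 2: the Poisson equation.}
Let $H$ take values in $[0,1]$. Both $X$ and $\tilde X$ live on the support of $\pi$. Define $\varphi$ on that support by
\[
\lambda(j)\pi(j)\big(\varphi(j+1)-\varphi(j)\big)=\sum_{i\le j}\pi(i)\big(H(i)-\pi H\big),
\]
where $\pi H=\sum_i\pi(i)H(i)$. The generator of $\tilde X$ maps $\varphi$ to $H-\pi H$. By Lemma~\ref{lem:bd}(c), $\varphi$ is Lipschitz with constant $w/m'$, which is at most $2w/N$ for large $N$.

The difference $\varphi(X(h))-\varphi(X(0))$ is integrable, and its two terms have the same law. It therefore has mean zero. By Dynkin's formula and \eqref{eq:close},
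\[
\Big|\frac1h\int_0^h\E H(\tilde X(t))\,dt-\pi H\Big|
=\frac1h\Big|\E\big[\varphi(\tilde X(h))-\varphi(X(h))\big]\Big|
\le\frac{2w}{Nh}\,o(w)=o(1),
\]
uniformly in $H$.

Fix $\varepsilon>0$. By \eqref{eq:close} and Markov's inequality,
\[
\P(X\le j)\le\P\big(\tilde X(t)\le j+\lfloor\varepsilon w\rfloor\big)+o(1),
\]
uniformly in $j$ and $t\le h$. Average over $t$ and use $\max_i\pi(i)=1/w$. This gives $\P(X\le j)\le F(j)+\varepsilon+o(1)$. The lower bound is symmetric, and $\varepsilon$ is arbitrary.\done

\subsection{Proof of Lemma~\ref{lem:noise}}

For $\phi\ge0$, let $\bar\phi(u)=\int\phi(u,s)\,G(ds)$. The terms $\phi(t_i,S_i)-\bar\phi(t_i)$ are martingale differences. If $\phi\le1$ and $q\ge2$, the Burkholder--Rosenthal inequality~\cite{Bur} gives
\begin{equation}\label{eq:ros}
\Big\|\sum_i\big(\phi(t_i,S_i)-\bar\phi(t_i)\big)\Big\|_q=O\Big(\Big\|\sum_i\bar\phi(t_i)\Big\|_q^{1/2}+1\Big).
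\end{equation}
Sums over the infinite past are limits of sums over $t_i>-T$. Both $M(0,t]$ and $Z(0)$ have this form.

\medskip\noindent\textbf{Proof of (a).} We may assume $q>2$. On each server, the sum of $\min(S_i,1)$ over the services begun in $(0,1]$ is at most $2$. Hence $\P(K(1)\ge j)\le e^{2N}(\E e^{-\min(S,1)})^j$, and $\|K(1)\|_q=O(N)$. Since $\sum_{j\ge0}\bar G(j)<\infty$, the bound on $Z(0)$ follows from \eqref{eq:ros}.

Let $1/N\le t\le1$ and $k_t=\|K(t)\|_q<\infty$. Choose $L$ so that $g_1=\min(g,L)\mathbf 1_{[0,L]}$ satisfies $\|g-g_1\|_1\le1/2$. Then $(g_1*K)(0,t]\le Lt\,K(-L,1]$. Every service start is triggered by an arrival or a completion, so
\[
K(t)\le A(t)+(g*K)(0,t]+M(t).
\]
With \eqref{eq:ros}, this yields $k_t\le O(Nt)+k_t/2+O(\sqrt{k_t})$. Thus $k_t=O(Nt)$, and subadditivity extends the bound to $t>1$. Consequently $\|M(t)\|_q=O(\sqrt{Nt})$ and $\|D(t)\|_q=O(Nt)$.

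The bounds for $M_A$ and $M_D$ follow from the Burkholder--Davis--Gundy inequality, since their quadratic variations are $A$ and $D$. For $M$ we use M\'oricz's inequality~\cite{Mor}: if $q>2$ and $\|Y_j-Y_i\|_q=O(\sqrt{j-i})$ for all $i<j$, then $\|\max_{j\le l}|Y_j-Y_0|\|_q=O(\sqrt l)$. This controls $M$ on the grid of mesh $1/N$. Within a cell, the oscillation of $M$ is at most the increment of $D+g*K$, which is $O(1)$ in $L^q$. The maximum over the cells is $O((Nt)^{1/q})$ in $L^q$.

\medskip\noindent\textbf{Proof of (b).} Write $\Lambda(t)=\sum_i\phi(t_i,S_i)$, where
\[
\phi(-x,s)=\int_x^{x+t}\frac{g(a)}{\bar G(a)}\mathbf 1\{0<a\le s\}\,da .
\]
Then $\sum_i\bar\phi(t_i)=(g*K)(0,t]$. Expanding the square gives
\[
\E\phi(-x,S)^2=2\int_x^{x+t}g(a)\,\frac{G(x+t)-G(a)}{\bar G(a)}\,da .
\]
The martingale differences are orthogonal, and $K$ has rate at most $N$. So the claim holds with
\[
\delta(t)=2\int g(a)\,\frac{G(a+t)-G(a)}{\bar G(a)}\,da,
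\]
which tends to $0$ by dominated convergence.\done

\subsection{Proof of Lemma~\ref{lem:key}}

Let $K^\circ(t)=K(t)-Nt$, and let $\delta_0$ be the unit mass at $0$. From the definitions of $M$ and $Z$, and from $\int g=\int\bar G=1$, we obtain
\begin{equation}\label{eq:two}
\big((\delta_0-g)*K^\circ\big)(s,t]=(M-I)(s,t],\qquad
(\bar G*K^\circ)(s,t]=-\int_s^t(I+Z)(u)\,du .
\end{equation}
Neither kernel is invertible, but the two can be inverted together. The Fourier transform $1-\hat g$ vanishes only at the origin, where $\widehat{\bar G}=1$. Hence
\[
|1-\hat g|^2+|\widehat{\bar G}|^2
\]
has no zero on $\R$. It is also the transform of an element of $\delta_0+L^1(\R)$. By Wiener's lemma~\cite[Ch.~11]{Rud}, its reciprocal is again such a transform. Multiply the reciprocal by the complex conjugates of $1-\hat g$ and $\widehat{\bar G}$. This produces finite signed measures $\mu_1$ and $\mu_2$ with
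\[
\mu_1*(\delta_0-g)+\mu_2*\bar G=\delta_0 .
\]
Apply this identity to $g*K^\circ=D^\circ-M$. All convolutions converge absolutely, by stationarity and Lemma~\ref{lem:noise}(a). By \eqref{eq:two},
\[
(D^\circ-M)(s,t]=\big(g*\mu_1*(M-I)\big)(s,t]-\int_s^t\big(g*\mu_2*(I+Z)\big)(u)\,du .
\]

Since $g*\mu_1\in L^1(\R)$, we can write $g*\mu_1=\kappa+\kappa_1$, where $\|\kappa\|_1\le\varepsilon$ and $\kappa_1$ is smooth with compact support. The process $\kappa_1*(M-I)$ is differentiable, and $\int\kappa_1'=0$. Therefore \eqref{eq:key} holds with
\[
v(u)=\int\kappa_1'(r)\big(M(u-r)-M(u)-I(u-r)\big)\,dr-\big(g*\mu_2*(I+Z)\big)(u).
\]
The bound on $v$ follows from Lemma~\ref{lem:noise}(a).\done

\subsection{Proof of Lemma~\ref{lem:local}}

Let $I^*=\sup_{[0,h]}I$. While $I>n_0$, its increments are those of $D-A$. Hence
\[
I^*\le I(0)+n_0+1+\osc_hD^\circ+\osc_hM_A+\int_0^h(N-\lambda_s)^+\mathbf 1\{I(s)>n_0\}\,ds,
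\]
and so $\E I^*\le O(w)+\E\osc_hD^\circ$. Note that $\sqrt{Nh}=w$ and $h\sqrt N=o(w)$. Lemma~\ref{lem:key} with $\varepsilon=1/2$ gives $\E\osc_hD^\circ\le O(w)+\E I^*/2$. Since $I^*\le N$, we conclude that $\E I^*=O(w)$.

For arbitrary $\varepsilon$, Lemma~\ref{lem:key} now gives
\[
\E\osc_h(D^\circ-M)\le\varepsilon\,O(w)+O_\varepsilon(h\sqrt N).
\]
So the left side is $o(w)$. Next,
\[
\Lambda^\circ=(D^\circ-M)+(\Lambda-g*K),\qquad\text{where }\ \Lambda-g*K=M-M_D .
\]
Cut $[0,h]$ into a fixed number $l$ of equal cells. By Lemma~\ref{lem:noise}(b), both $\Lambda-g*K$ and $\Lambda^\circ$ are $o(w)$ in $L^1$ at the endpoints of the cells.

Suppose $w\to\infty$. By Lemma~\ref{lem:noise}(a), the largest oscillation of $M-M_D$ over a cell is $O(l^{1/4}\cdot wl^{-1/2})$ in $L^4$. Suppose instead that $w$ is bounded. Since $\Lambda$ is nondecreasing, $\sup|\Lambda^\circ|$ exceeds its maximum over the endpoints by at most $w^2/l$. In both cases, let $N\to\infty$ and then $l\to\infty$. The general case follows by passing to subsequences.\done

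\subsection{Proof of Lemma~\ref{lem:bd}}

The ratio $\pi(j+1)/\pi(j)=\lambda(j)/d(j+1)$ is nonincreasing. Hence, on the support of $\pi$, the ratio $F(j)/\pi(j)$ is nondecreasing and $\pi[j,\infty)/\pi(j)$ is nonincreasing. Both are at most $w$ at $j=m$. Thus
\begin{equation}\label{eq:lc}
F(j)\le w\pi(j)\quad(j\le m),\qquad\pi[j,\infty)\le w\pi(j)\quad(j\ge m).
\end{equation}
So each tail shrinks by a factor of at most $1-1/w$ with each step away from $m$. This gives $\sigma=O(w)$ and the bound on $\pi[N,\infty)$. Chebyshev's inequality gives $w=O(1+\sigma)$, which completes (a).

For $j<m$, we have $\lambda(j)\ge\lambda(m-1)\ge d(m)\ge m'$. This proves (b), and with \eqref{eq:lc} it proves (c) for $j<m$. For $j\ge m$, use \eqref{eq:lc} and $\lambda(j)\pi(j)=d(j+1)\pi(j+1)\ge m'\pi(j+1)$.

For (d), consider the loss system with arrival rates $\lambda(j)\mathbf 1\{j<N\}$, and mark its quantities with a dagger. Start it at time $0$ with the same customers in service as the original system. Use the same driving process for arrivals, and give the $i$th service begun after time $0$ the same length in both systems.

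We claim that $K(t)\ge K^\dagger(t)$ for all $t\ge0$. Just before a first violation, both systems have begun equally many services, and each of these began no later in the original system. Hence $B\le B^\dagger<N$, so $X=B\le X^\dagger$ and $\lambda(X)\ge\lambda(X^\dagger)$. The arrival admitted by the loss system therefore also starts service in the original system. This is a contradiction.

Thus $\bar\lambda=N-\E I$ is at least the long-run throughput of the loss system. By insensitivity~\cite{Bru,Zac}, the long-run occupancy distribution of that system is $\pi$ conditioned on $[0,N]$, for every $G$ with mean $1$. Consequently,
\[
\E I\le\frac1{F(N)}\sum_{j<N}F(j)\le N-m'+w,
\]
where the last step applies \eqref{eq:lc} to the terms with $j<m'$.\done

\appendix

\section{Properties of the Ground State}\label{app:airy}

On $y\ge0$, the function $\psi$ is a multiple of $\Ai((c/4)^{1/3}(y-e_*/c))$. On $y\le0$, it is a multiple of $\Ai((\eta/4)^{1/3}(-y-e_*/\eta))$. Matching logarithmic derivatives at $0$ gives \eqref{eq:airy}. Let $\chi=-2\psi'/\psi$. The eigenvalue equation yields
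\begin{equation}\label{eq:ric}
2\chi'-\chi^2+V=e_*,\qquad\int(\chi^2+V)\psi^2=e_* .
\end{equation}

\begin{lemma}\label{lem:airy}
\begin{enumerate}
\item[(a)] $\int_{-\infty}^0\psi^2=c/(c+\eta)$.
\item[(b)] For all large $R$, there is a nondecreasing function $\chi_R$, with bounded Lipschitz derivative, that equals $\chi$ on $[-R,R]$ and is constant on each side of $[-R-1,R+1]$. It satisfies $\chi_R(-R)<0<\chi_R(R)$ and $2\chi_R'-\chi_R^2+V\ge e_*-\varepsilon_R$, where $\varepsilon_R\to0$.
\item[(c)] Let $p_R$ be the density proportional to $\exp(-\int_0^y\chi_R)$. As $R\to\infty$, both $\int(\chi_R^2+V)p_R$ and $\int(2\chi_R'-\chi_R^2+V)\psi^2$ tend to $e_*$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} The function $2\chi'\psi^2=4\psi'^2-(V-e_*)\psi^2$ has derivative $-V'\psi^2$ and vanishes at $\pm\infty$. Hence it equals $c\int_y^\infty\psi^2$ for $y\ge0$, and $\eta\int_{-\infty}^y\psi^2$ for $y\le0$. Taking $y=0$ proves (a).

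The same formulas show that $\chi'>0$. By \eqref{eq:ric}, $\chi^2>V-e_*$, so $\chi(\pm\infty)=\pm\infty$. For $s\ge0$ we have $\psi(y+s)^2\le\psi(y)^2e^{-\chi(y)s}$. Thus $2\chi'(y)\le c/\chi(y)$ for large $y$, and similarly at $-\infty$. Therefore $\chi'(y)\to0$ as $|y|\to\infty$, and $\chi^2=O(1+|y|)$.

Define $\chi_R$ by $\chi_R(0)=\chi(0)$ and $\chi_R'(y)=\chi'(y)\min\{1,(R+1-|y|)^+\}$. For large $R$ we have $|\chi_R|\le|\chi|$. So (b) holds with $\varepsilon_R=2\sup_{|y|\ge R}\chi'(y)$. The densities $p_R$ have exponential tails uniformly in large $R$, and (c) follows from \eqref{eq:ric} by dominated convergence.\done

\section{Proofs from Section~\ref{sec:impl}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:under}}

Since $\rho>N$, we have $m\ge N$ in both models. By Lemma~\ref{lem:bd}(a), Theorem~\ref{thm:main} applies once we show that $w=\sum_j\pi(j)/\pi(m)$ is $o(\sqrt N)$.

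In (a), let $k$ depend on $N$ arbitrarily. Then $m=N+k$ and $\pi(j-1)/\pi(j)\le N/\rho$, so $w\le\rho/(\rho-N)=o(\sqrt N)$. Summing \eqref{eq:pi} shows that $\pi[N,\infty)$ is the fraction in the statement. The second expression follows because $C(N,\rho)\to\infty$ in this regime~\cite[Theorem~1]{GZ}.

In (b), we have $d(m)\le\rho\le d(m+1)$. Let $L=\lceil\varepsilon\sqrt N\rceil$. Beyond distance $L$ from $m$, each step to the left multiplies $\pi$ by at most $\max\{N/\rho,\,1-\theta L/\rho\}$. Each step to the right multiplies it by at most $\rho/(\rho+\theta L)$. Hence
\[
w\le2L+O\Big(1+\frac{\rho}{\rho-N}+\frac{\rho}{\theta L}\Big)=2\varepsilon\sqrt N+o(\sqrt N),
\]
and $\varepsilon$ is arbitrary.\done

\subsection{Proof of Theorem~\ref{thm:price}}

From now on, $w$ is given by \eqref{eq:w}. Put
\[
y=\frac{N-X}{w},\qquad u_t=w\,\frac{\lambda_t-\rho}{\rho},\qquad\tilde u_t=w\,\frac{\lambda_t-N}{N}.
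\]
We omit the time index at time $0$. For fixed large $R$, consider the rule
\begin{equation}\label{eq:policy}
N=\lceil\rho\rceil,\qquad k=\lceil\sqrt N\rceil,\qquad
\lambda(j)=N\Big(1+\frac1w\,\chi_R\Big(\frac{N-j}{w}\Big)\Big)\mathbf 1\{j<N+k\}.
\end{equation}
For large $n$, it takes values in $[0,n]$ and satisfies \eqref{eq:rates}. We need two more lemmas, which are proved in the next two subsections.

\begin{lemma}\label{lem:drift}
Consider policies with $N/\rho\to1$, $\E|y|=O(1)$ and $\E\tilde u^2=O(1)$. If $\zeta$ is bounded and has a bounded Lipschitz derivative, then $\E[\zeta(y)\tilde u]-\E\zeta'(y)\to0$.
\end{lemma}

\begin{lemma}\label{lem:mom}
Under \eqref{eq:policy}, $\|X-N\|_q=O(w)$ for every $q\ge1$.
\end{lemma}

Let $\ell(x)=r(x^*)+c(x-x^*)-r(x)$. Since $N=\E\lambda_0+\E I$, we have
\begin{equation}\label{eq:loss}
\frac{\mathcal L}{w}=\E\Big[\frac nw\,\ell(\lambda_0/n)\Big]+\E V(y).
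\end{equation}
By \eqref{eq:rev} and \eqref{eq:w}, the quantity $(n/w)\ell(\lambda_0/n)$ is at least a fixed positive multiple of $u^2$. It equals $(1+o(1))u^2$ uniformly on $\{|u|\le\sqrt w\}$.

\medskip\noindent\textbf{Upper bound.} Use the rule \eqref{eq:policy}. With $z=(N-j)/w$, we have
\[
w\log\frac{\pi(j+1)}{\pi(j)}=\chi_R(z)+o(1),
\]
uniformly for bounded $z$. The ratios $\pi(j+1)/\pi(j)$ are monotone, so the tails of $\pi$ are uniformly exponential on the scale $w$. Hence, under $\pi$, the law of $y$ converges to $p_R$, $\sigma\in\Theta(w)$, and $|N-m|\in O(w)$.

By Theorem~\ref{thm:main}, the law of $y$ also converges to $p_R$ under the service distribution $G$. By Lemma~\ref{lem:mom}, $V(y)$ is uniformly integrable. The same lemma shows that the event $\{Q=k\}$ contributes $O(w^2(w/k)^5)=o(1)$ to the first term of \eqref{eq:loss}. Off this event, $u=\chi_R(y)+o(1)$. Thus $\mathcal L/w\to\int(\chi_R^2+V)p_R$. By Lemma~\ref{lem:airy}(c), this limit is arbitrarily close to $e_*$ for large $R$.

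\medskip\noindent\textbf{Lower bound.} It suffices to consider sequences with $\mathcal L=O(w)$. By \eqref{eq:loss}, $\E u^2$ and $\E|y|$ are then bounded. Let $\beta=w(N-\rho)/\rho$. Since $\beta=\E u+w\,\E I/\rho=\E u+o(1)$, the sequence $\beta$ is bounded and $N/\rho\to1$. Also $\tilde u=(\rho/N)(u-\beta)$. So Lemma~\ref{lem:drift} applies.

Let $\bar u=u\,\mathbf 1\{|u|\le\sqrt w\}-\beta$. Then $\E\bar u\to0$ and $\E|\bar u-\tilde u|\to0$. Hence
\begin{equation}\label{eq:ibp}
\E[\zeta(y)\bar u]=\E\zeta'(y)+o(1)
\end{equation}
for every $\zeta$ as in Lemma~\ref{lem:drift}. Take $\zeta=\chi_R$ and complete the square:
\begin{align}
\frac{\mathcal L}{w}&\ge\beta^2+\E\bar u^2+\E V(y)-o(1)\nonumber\\
&=\beta^2+\E\big(\bar u-\chi_R(y)\big)^2+\E\big[(2\chi_R'-\chi_R^2+V)(y)\big]-o(1).\label{eq:square}
\end{align}
By Lemma~\ref{lem:airy}(b), this is at least $e_*-\varepsilon_R-o(1)$. Letting $R\to\infty$ completes the proof of (a).

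\medskip\noindent\textbf{Optimal sequences.} Suppose $\mathcal L/w\to e_*$. Then \eqref{eq:square} gives $\limsup\E(\bar u-\chi_R(y))^2\le\varepsilon_R$. Let $\zeta$ be smooth with compact support. Since $\zeta\chi_R=\zeta\chi$ for large $R$, \eqref{eq:ibp} and the Cauchy--Schwarz inequality give $\E[(\zeta\chi-\zeta')(y)]\to0$.

The laws of $y$ are tight. Every limit $p$ satisfies $p'=-\chi p$ in the sense of distributions, and so has density $\psi^2$. Lemma~\ref{lem:airy}(a) now gives $\P(X\ge N)\to c/(c+\eta)$.

Finally, $2\chi_R'-\chi_R^2$ is bounded and continuous. So \eqref{eq:square} and Lemma~\ref{lem:airy}(c) imply $\limsup\E V(y)\le\int V\psi^2$. Apply Fatou's lemma to $y^+$ and $y^-$ separately. It follows that $(N-\bar\lambda)/w=\E y^+\to\int_0^\infty y\psi(y)^2dy$.\done

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $h=w^2/N$. For $0\le t\le h$, define
\[
\tilde y(t)=y(t)-\frac{\Lambda^\circ(t)}{w}=y(0)+\frac{M_D(t)-M_A(t)}{w}-\frac1h\int_0^t\tilde u_s\,ds .
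\]
We have $\E I=O(w)$ and $\E|\lambda_0-N|=O(N/w)$. Thus Lemma~\ref{lem:local} gives $\E\sup_{[0,h]}|\tilde y-y|\to0$.

Let $\varphi'=\zeta$. Since $\varphi$ is Lipschitz and $y$ is stationary, $\E[\varphi(\tilde y(h))-\varphi(\tilde y(0))]\to0$. The change-of-variables formula for jump processes therefore gives
\[
\frac1h\,\E\int_0^h\zeta(\tilde y(t))\,\tilde u_t\,dt
=\E\int_0^h\big(\zeta'(\tilde y(t))+O(1/w)\big)\,\nu(dt)+o(1),
\qquad\nu(dt)=\frac{\Lambda(dt)+\lambda_t\,dt}{2w^2}.
\]
By the Cauchy--Schwarz inequality, the left side is $\E[\zeta(y)\tilde u]+o(1)$.

For the right side, cut $[0,h]$ into $l$ equal cells. By Lemma~\ref{lem:noise}(a), for large $n$ the oscillation of $\tilde y$ over a cell is $O(l^{-1/2})$ in $L^2$, and the $\nu$-mass of a cell is $O(1/l)$ in $L^2$. So freezing $\zeta'(\tilde y)$ at the left endpoints costs $O(l^{-1/2})$ in total. The $\nu$-mass of each cell tends to $1/l$ in $L^1$, by Lemma~\ref{lem:local} and the bound on $\E|\lambda_0-N|$. Hence the right side is $\E\zeta'(y)+O(l^{-1/2})+o(1)$. Let $l\to\infty$.\done

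\subsection{Proof of Lemma~\ref{lem:mom}}

Let $n_0=\lceil(R+1)w\rceil$ and $\lambda_+=\max_j\lambda(j)$. There is $f\in\Theta(N/w)=\Theta(N^{2/3})$ such that
\[
\lambda(j)=\lambda_+\ge N+f\quad(j\le N-n_0),\qquad\lambda(j)\le N-f\quad(j\ge N+n_0).
\]

\noindent\textbf{Step 1: a rough bound.} The increments of $K$ are those of $A-Q$. Therefore $B=\lambda_+-U+Z_1$, where
\begin{align*}
U(t)&=\int_{-\infty}^t\bar G(t-s)\big(\lambda_+-\lambda(X(s))\big)\,ds,\\
Z_1(t)&=Z(t)+\int_{-\infty}^t\bar G(t-s)\,M_A(ds)-Q(t)+\int_0^\infty g(s)Q(t-s)\,ds .
\end{align*}
Lemma~\ref{lem:noise}(a), the Burkholder--Rosenthal inequality and $Q\le k$ give $\|Z_1\|_q=O(\sqrt N)$ for every $q$.

Call a time $s$ \emph{good} if $Z_1(s)\le N^{3/5}$. Split $U=U_0+U_1$ into the integrals over good times and over the remaining times. The integrand of $U_0$ is positive only at good times $s$ with $X(s)>N-n_0$. At such times,
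\[
U_0(s)\le U(s)\le a:=\lambda_+-N+n_0+N^{3/5}.
\]
The function $U_0$ is continuous. It does not increase on an interval free of such times, because $\bar G$ is nonincreasing. It vanishes if no such time has yet occurred. Hence $U_0\le a$ always, and
\[
I\le n_0+N^{3/5}+U_1+|Z_1|.
\]
By Minkowski's inequality, $\|U_1\|_q\le\lambda_+\,\P(Z_1>N^{3/5})^{1/q}$. This is $O(1)$, by Markov's inequality with a high moment. Thus $\|I\|_q=O(N^{3/5})$ for every $q$.

\medskip\noindent\textbf{Step 2: the sharp bound.} Let $Y=D^\circ-M_A$, so that $dX=(\lambda_t-N)\,dt-dY$. Define the stationary process
\[
J(t)=\sup_{s\ge0}\big(|X(t-s)-N|-fs\big),
\]
which satisfies $|X(t)-N|\le J(t)\le N$. The process $X$ visits $[N-n_0,N+n_0]$ recurrently. Outside this interval, the term $\lambda_t-N$ pushes it toward $N$ at rate at least $f$. Going back to the last visit, we find
\begin{equation}\label{eq:J}
J(0)\le n_0+1+\sup_{t\ge0}\big(\osc_{[-t,0]}Y-ft\big).
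\end{equation}

By Lemma~\ref{lem:key} with $\varepsilon=1/3$, we have $Y=W-\kappa*I+\int v$, where $W=M+\kappa*M-M_A$. We charge $ft/3$ to each of the three terms.
\begin{itemize}
\item Lemma~\ref{lem:noise}(a) gives $\|\osc_{[-t,0]}W\|_{3q}=O(\sqrt{Nt})$ for $t\ge1/N$. Use the times $2^iN/f^2$, $i\ge0$, and the inequality $(x-b)^+\le x^3/b^2$ for $x\ge0$, $b>0$. This yields
\[
\Big\|\sup_{t\ge0}\big(\osc_{[-t,0]}W-ft/3\big)\Big\|_q=O\Big(\frac Nf\sum_{i\ge0}2^{-i/2}\Big)=O(w).
\]
\item Since $0\le I\le|X-N|$, we have $\osc_{[-t,0]}(\kappa*I)\le\int|\kappa(s)|\,J(-s)\,ds+ft/3$.
\item Step 1 gives $\|v(0)\|_p=O(N^{3/5})$ for every $p\ge1$. By the maximal ergodic inequality,
\[
\P\Big(\int_{-t}^0|v|>\frac{ft}{3}\ \text{ for some }t>0\Big)\le\Big(\frac{3\|v(0)\|_p}{f}\Big)^p=O(N^{-p/15}).
\]
On this event we use $J(0)\le N$ instead of \eqref{eq:J}. With $p=15q$, it contributes $O(1)$ to $\|J(0)\|_q$.
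\end{itemize}
Altogether, $\|J(0)\|_q\le O(w)+\frac13\|J(0)\|_q$. Since $J$ is bounded, $\|X-N\|_q\le\|J(0)\|_q=O(w)$.\done

\end{document}
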